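\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\U}{\mathbin{\mathsf U}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\QU}{\mathcal Q[\mathsf U]}
\newcommand{\QS}{\mathcal Q[\mathsf U_s]}
\newcommand{\QP}{\mathcal Q_p[\mathsf U]}
\newcommand{\QBE}{\mathsf{QBE}}
\newcommand{\Horn}{\textsl{LTL}_{\textit{horn}}^{\Box\bigcirc}}
\newcommand{\TO}{\mathcal O}
\newcommand{\D}{\mathcal D}
\newcommand{\tr}[1]{\|#1\|}
\newcommand{\PT}{\textsc{P}}
\newcommand{\PS}{\textsc{PSpace}}
\newcommand{\ET}{\textsc{ExpTime}}
\newcommand{\ES}{\textsc{ExpSpace}}

\title{The Exact Complexity of Reverse Engineering Until-Queries\\ with and without Horn LTL Ontologies}
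\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The query-by-example problem asks whether some query of a given language holds in all positive and in no negative data examples. For LTL queries built from conjunction and strict until, with timestamps in unary, Fortin et al.\ (2023) left gaps in the complexity of this problem both without ontologies and under Horn LTL ontologies. We close these gaps. Without an ontology, the problem is \PS-complete for arbitrary until-queries, already with two positive examples and one negative example. It is also \PS-complete for simple until-queries if the number of positive examples is unbounded. Under Horn ontologies, the combined complexity is \ET-complete for simple queries and \ES-complete for both path and arbitrary queries, with one negative and at most four positive examples sufficing for hardness. The result for arbitrary queries includes lowering the known upper bound from 2\ET.
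\end{abstract}

\section{Introduction}

A user who cannot write a temporal query can often still say which runs of a system it should accept and which it should reject. Recovering a query from such information is known as reverse engineering, or \emph{query-by-example} (QBE). Fortin, Konev, Ryzhikov, Savateev, Wolter and Zakharyaschev~\cite{FKRSWZ} studied its decision version for a language $\mathcal Q$ of queries in linear temporal logic LTL:
\begin{description}
\item[Given:] finite sets $E^+$ and $E^-$ of timestamped data instances and, possibly, an ontology $\TO$.
\item[Problem:] is there a query in $\mathcal Q$ that follows, at time $0$, from $\TO$ and each instance in $E^+$, but from $\TO$ and no instance in $E^-$?
\end{description}
Their queries have neither negation nor disjunction. We consider their three languages with the strict until operator $\U$. The language $\QU$ allows any combination of $\land$ and $\U$. The \emph{simple} queries $\QS$ have no temporal operator in a left argument of $\U$. The \emph{path} queries $\QP$ are the simple queries that do not branch.

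\begin{example}
An alarm $B$ went off at time $1$, $2$ or $3$ in three acceptable runs, and at time $4$ in an unacceptable one. The query $((\bot\U B)\U B)\U B$, which says `$B$ within three steps', separates $\{B(1)\}$, $\{B(2)\}$, $\{B(3)\}$ from $\{B(4)\}$. Thus nesting on the left provides a limited form of disjunction. \hfill$\dashv$
\end{example}

The complexity classification in~\cite{FKRSWZ} is tight for these languages in only one case: path queries without an ontology, where QBE is \textsc{NP}-complete. We determine the remaining complexities, without ontologies and under Horn ontologies. Tables~\ref{tab:free} and~\ref{tab:horn} compare the old and new bounds. As in~\cite{FKRSWZ}, timestamps are unary, there is no bound on the size of the query, and the query may use every atom, including those of the ontology.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
queries & positive examples & known~\cite{FKRSWZ} & this paper\\
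\midrule
$\QS$ & any fixed number $\ge4$ & in \PT & \PT-complete\\
$\QS$ & unbounded & \textsc{NP}-hard, in \PS & \PS-complete\\
$\QU$ & two, or unbounded & in \PS & \PS-complete\\
\bottomrule
\end{tabular}
\caption{QBE without an ontology. One negative example suffices for hardness.}\label{tab:free}
\end{table}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
queries & positive examples & known~\cite{FKRSWZ} & this paper\\
\midrule
$\QS$ & four, or unbounded & \PS-hard, in \ET & \ET-complete\\
$\QP$ & two, or unbounded & \textsc{NExpTime}-hard, in \ES & \ES-complete\\
$\QU$ & two, or unbounded & \PS-hard, in 2\ET & \ES-complete\\
\bottomrule
\end{tabular}
\caption{Combined complexity of QBE under Horn ontologies. One negative example suffices for hardness.}\label{tab:horn}
\end{table}

All the lower bounds in the last columns are new, as is the \ES{} upper bound for $\QU$. The other upper bounds are from~\cite{FKRSWZ}. We also show that the shortest separating path query under a Horn ontology can have doubly exponential depth. This answers, for path queries, a question on the size of separators raised in~\cite{FKRSWZ}.

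The results for $\QU$ rest on a normal form: against one negative example, conjunction is unnecessary, and a subformula at depth $n$ only has to fail at time $n$. For simple queries, we store counters in the distances between positions of the examples. For path queries, we store the tape of a Turing machine in the set of positions at which the negative example can still match the query. Under ontologies there is a further difficulty: a query can see the auxiliary atoms that generate long canonical models, and can use them to separate the examples in unintended ways. Each of our three reductions prevents this differently.

\section{Further Related Work}

Later work on separating temporal queries treats the operators $\nxt$ and $\Diamond$. Jung et al.~\cite{JRWZ} study the strongest and weakest separators, and Ryzhikov, Wolter and Zakharyaschev~\cite{RWZ} obtain tight bounds for existence, verification and counting of path queries. Neither covers $\U$. Learning an LTL formula \emph{of bounded size} is a different problem, whose complexity is analysed in~\cite{MFL,BNR}. Bordais and Neider~\cite{BN} give an exponential bound on the size of separators in arbitrary LTL fragments over explicitly given words.

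Fortin et al.\ characterise separability by simple and path queries through simulation and containment for products of transition systems. Such problems are hard for general systems~\cite{HKV}, a fact used for fitting tree-shaped queries in~\cite{CDFL}. Those lower bounds do not apply directly here, as the systems come from linear orders. We use the characterisation of~\cite{FKRSWZ} in the form of a game. We also use standard tools: alternation~\cite{CKS}, succinct instances~\cite{PY}, propositional planning~\cite{Bylander}, and binary counters written as Horn axioms~\cite{RSZ,FKRSWZ}.

\section{Preliminaries}

A \emph{word} $w$ assigns a set $w(n)$ of atoms to each $n\in\mathbb N$. \emph{Queries} are built from atoms, $\top$ and $\bot$ using $\land$ and $\U$. Here $w,n\models\varphi\U\psi$ iff $\psi$ holds at some $n'>n$ and $\varphi$ holds at all positions strictly between $n$ and $n'$. We put $\nxt\varphi=\bot\U\varphi$ and $\Diamond\varphi=\top\U\varphi$, while $\Box\varphi$ says that $\varphi$ holds at all strictly later positions. The class of all queries is $\QU$. In $\QS$, each left argument of $\U$ is a conjunction of atoms or $\bot$. The queries in $\QP$ have the form
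\begin{equation}\label{eq:path}
\rho_0\land\bigl(\lambda_1\U(\rho_1\land(\lambda_2\U(\cdots(\lambda_d\U\rho_d)\cdots)))\bigr),
\end{equation}
where the $\rho_i$ are conjunctions of atoms and the $\lambda_i$ are conjunctions of atoms or $\bot$. We identify conjunctions with sets, and call $d$ the \emph{depth} of~\eqref{eq:path}.

A \emph{data instance} $\D$ is a finite set of facts $A(n)$, with $n$ in unary. We view it as a word that is empty after its last timestamp $\max\D$. A \emph{Horn} (or $\Horn$) \emph{ontology} $\TO$ is a finite set of axioms $C_1\land\dots\land C_k\to C_{k+1}$, required to hold at all times, where $C::=A\mid\bot\mid\Box C\mid\nxt C$. We write $\TO,\D\models\varkappa(0)$ if $\varkappa$ holds at $0$ in all words that contain $\D$ and satisfy $\TO$. A query $\varkappa$ \emph{separates} $(E^+,E^-)$ under $\TO$ if $\TO,\D\models\varkappa(0)$ for all $\D\in E^+$ and for no $\D\in E^-$. The problem of deciding whether some $\varkappa\in\mathcal Q$ does so is denoted by $\QBE(\Horn,\mathcal Q)$, and by $\QBE(\mathcal Q)$ if $\TO=\emptyset$.

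A word $w$ is \emph{$p$-periodic from $s$} if $w(n+p)=w(n)$ for all $n\ge s$. We rely on the following known results.

\begin{proposition}[\cite{AKKRWZ}; {\cite[Section~5]{FKRSWZ}}]\label{prop:can}
If a Horn ontology $\TO$ and an instance $\D$ are consistent, they have a least, or \emph{canonical}, model, and $\TO,\D\models\varkappa(0)$ iff $\varkappa$ holds at $0$ in it. This model is $p$-periodic from $\max\D+2^{|\TO|}$, for some $p\le 2^{2|\TO|}$. Consistency, and the truth of an atom in this model at a position given in binary, are decidable in \PS.
\end{proposition}

\begin{proposition}[{\cite[Theorems~5 and~11]{FKRSWZ}}]\label{prop:upper}
$\QBE(\QU)$ and $\QBE(\QS)$ are in \PS, and the latter is in \PT{} if $|E^+|$ is bounded. $\QBE(\Horn,\QS)$ is in \ET{} and $\QBE(\Horn,\QP)$ is in \ES.
\end{proposition}

We can therefore speak of \emph{positive words} $P_1,\dots,P_k$ and negative words: these are the data instances themselves or their canonical models. Usually there is one negative word $N$. A \emph{hole} of an atom is a position of $N$ at which the atom is false.

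Position $n$ of $N$ \emph{dominates} position $x$ of $P_i$ if $P_i(x+t)\subseteq N(n+t)$ for all $t\ge0$. In this case every query true at $x$ is true at $n$. Otherwise, some query $\nxt^tA$ is true at $x$ and false at $n$. So a single positive word is separable iff no negative word dominates it at $0$, by a path query listing a long enough prefix. This is decidable in \PT{} without an ontology and in \PS{} with one, which is why our lower bounds need at least two positive examples.

\section{QBE without Ontologies}

\begin{theorem}\label{thm:free}
$(i)$ $\QBE(\QU)$ is \PS-complete. It is hard already for two positive examples and one negative example over a fixed signature.

$(ii)$ $\QBE(\QS)$ is \PS-complete, and it is \PT-complete for any fixed number $\ge4$ of positive examples. Both lower bounds hold for one negative example and one atom.
\end{theorem}

By Proposition~\ref{prop:upper}, only the lower bounds need proof.

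\subsection{Arbitrary queries}\label{sec:U}

Fix a negative word $N$. We define \emph{$n$-terms}, for $n\in\mathbb N$, inductively:
\begin{itemize}
\item $\bot$ and all atoms not in $N(n)$ are $n$-terms, called \emph{leaves};
\item if $\varphi$ and $\psi$ are $(n+1)$-terms, then $\varphi\U\psi$ is a \emph{compound} $n$-term.
\end{itemize}
A subterm at depth $\delta$ of an $n$-term is an $(n+\delta)$-term. If $\varphi\U\psi$ holds at $x$, then $\varphi$ or $\psi$ holds at $x+1$. Hence:
\begin{equation}\label{eq:leaf}
\text{if a term holds at $x$, then one of its leaves, at some depth $\delta$, holds at $x+\delta$.}
\end{equation}
We say that $\theta$ \emph{covers} $\varkappa$ if $\theta$ holds at all positions of the positive words at which $\varkappa$ holds.

\begin{lemma}\label{lem:nf}
Let the positive words be ultimately periodic. Every $n$-term is false at $n$ in $N$. Every query that is false at $n$ in $N$ is covered by an $n$-term.
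\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:leaf}. We prove the second by induction on the query. Atoms and constants are immediate, and for a conjunction we take a false conjunct.

Let $\varphi\U\psi$ be false at $n$. By periodicity, there is $b\ge1$ such that, in the positive words, whenever $\varphi\U\psi$ holds, $\psi$ holds within $b$ steps. If $\varphi$ fails in $N$ somewhere in $(n,n+b]$, let $h$ be the first such position and $\theta_h$ an $h$-term covering $\varphi$. Otherwise let $h=n+b$ and $\theta_h=\bot$. In both cases $\psi$ is false at every $l\in(n,h]$, so it is covered by an $l$-term $\psi_l$. Define the $l$-terms $\theta_l=\theta_{l+1}\U\psi_{l+1}$ for $l=h-1,\dots,n$.

In the first case, all of them cover $\varphi\U\psi$, because $\varphi\U\psi$ implies $(\varphi\U\psi)\U\psi$. In the second case, $\theta_{h-j}$ holds wherever $\psi$ holds within $j$ steps. Either way $\theta_n$ covers $\varphi\U\psi$.
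\end{proof}

\paragraph{The reduction.}
We reduce from the truth of formulas
\[
\Phi=\forall p_0\exists q_0\cdots\forall p_{m-1}\exists q_{m-1}\,\Psi,\qquad m\ge1,\quad \Psi\text{ in CNF},
\]
which is \PS-hard~\cite{SM}. The signature $\Sigma$ consists of $C$, $K$ and three copies of each of $A,A',B_0,B_1,B'_0,B'_1$. We write $X^i$ for copy number $i\bmod3$ of $X$. Without a subscript, $B^i$ and $B'^{\,i}$ refer to either value of it. Assign the \emph{depth} $d(X)=3$ to $A,A'$ and $d(X)=2$ to the other four. Put $\tau_i=3i+2$, $T=\tau_m+2$ and $\Lambda=64m$.

The word $N$ contains all of $\Sigma$ at every time up to $\max P_1$, where $P_1$ is defined below, except for the following holes:
\begin{itemize}
\item $K$ at time $1$, and $C$ at times $0,1,2$;
\item $X^i$ at time $\tau_i+d(X)$, for all $X$ and $i\ge0$ for which this time is at most $T$.
\end{itemize}
For $i<m$, a $\tau_i$-term is \emph{regular} if it has the form
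\begin{equation}\label{eq:reg}
\bigl((A^i\U\varphi)\U B^i_b\bigr)\U\bigl((A'^{\,i}\U\varphi')\U B'^{\,i}_{b'}\bigr)
\end{equation}
with compound $\tau_{i+1}$-terms $\varphi,\varphi'$. Its left half will stand for the choice $p_i=0$, $q_i=b$, and its right half for $p_i=1$, $q_i=b'$.

The word $P_1$ consists of \emph{blocks}, numbered $\beta=1,2,\dots$. Block $\beta$ has a \emph{length} $j\le m$ and the \emph{origin} $o=\beta\Lambda-2j-2$. To \emph{put $X^i$ at point $e$} of the block is to add it at position $o+5i+d(X)+e$. In every block and for every $i<j$, we put $A^i$ at $0$ and $1$, both $B^i$ at $1$, and both $B'^{\,i}$ at $3$. There are two kinds of blocks.
\begin{itemize}
\item Each clause of $\Psi$ has a \emph{clause block} of length $m$. In it, for all $i<m$ and $b$, we also put $B^i_b$ at $0$ if the choice $p_i=0$, $q_i=b$ satisfies the clause, and $B'^{\,i}_b$ at $2$ if $p_i=1$, $q_i=b$ does.
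\item Each $j<m$ has three \emph{control blocks} of length $j$, in which we also put the following \emph{patterns}, using both subscripts of each $B$ and $B'$:
\[
\begin{array}{l|cccc}
\text{point}&0&1&2&3\\\hline
\text{I}&B'^{\,j}\\
\text{II}&A^j&Z&B^j&B'^{\,j}\\
\text{III}&B^j&A'^{\,j}&Z&B'^{\,j}
\end{array}
\]
Here $Z$ is $B'^{\,j+1}$ with depth $5$: an entry $Z$ at $e$ adds both $B'^{\,j+1}$ at position $o+5j+5+e$. This is the same as putting $B'^{\,j+1}$ at $e-2$.
\end{itemize}
All atoms of a block lie in $[o,o+5j+7]$. Finally, $P_1$ has $K$ at the last origin $o^*$, and $C$ at all positions below $o^*$ other than origins. The second positive word is $P_2=\{K(1)\}$.

The construction has two properties that we shall need again in Section~\ref{sec:horn}.
\begin{description}
\item[(P1)] $P_1(n)\setminus N(n)$ is $\{C\}$ for $n=1,2$, and is empty for $n\ge3$.
\item[(P2)] Take a block with origin $o$ and length $j$, and let $e\in[-3,4]$, $\delta\ge1$. An atom in $P_1(o+5j+\delta+e)\setminus N(\tau_j+\delta)$ is the entry at point $e$ of the pattern of the block, and $\delta$ is its depth. For clause blocks there is no such atom. If $j=0$, then also $P_1(o)\subseteq N(2)$.
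\end{description}
Property (P1) and the last part of (P2) are clear. For the rest of (P2), only times $\tau_j+\delta\in[3,T]$ matter, so the atom belongs to the given block and is neither $C$ nor $K$. Suppose it was put at point $e'\le3$ with index $i\le j$ and depth $\delta'$, counting $Z$ as having index $j$ and depth $5$. Its holes are at times $\tau_i+\delta'+9l$ with $l\in\mathbb Z$. Therefore
\[
\delta=3(i-j)+\delta'+9l,\qquad e=2(i-j)+e'-9l.
\]
Now $\delta\ge1$ gives $l\ge0$, and $e\ge-3$ gives $l\le0$. With $l=0$, the case $i<j$ would give $\delta\le0$. So $i=j$, $\delta=\delta'$ and $e=e'$.

\paragraph{Traces.}
Fix a block with origin $o$. The \emph{trace in round $i$} of a subterm $\theta$ at depth $\delta\ge0$ of a $\tau_i$-term is
\[
\tr\theta=\{e\mid P_1,\ o+5i+\delta+e\models\theta\}.
\]
Then $e\in\tr{\varphi\U\psi}$ iff there is $e'\ge e$ with $e'\in\tr\psi$ and $[e,e')\subseteq\tr\varphi$. In particular, $\tr\psi\subseteq\tr{\varphi\U\psi}\subseteq\tr\varphi\cup\tr\psi$. A $\tau_i$-term is \emph{clean} if its trace in round $i$ avoids $-3,-2,-1$ and $4$. It is \emph{accepted} if this trace contains $0$. By (P2) and~\eqref{eq:leaf}, compound $\tau_j$-terms are clean in blocks of length $j$, and compound $\tau_m$-terms are not accepted in clause blocks.

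\begin{lemma}\label{lem:and}
In a block of length $j>i$, let $\theta$ be the term~\eqref{eq:reg} with $\varphi,\varphi'$ clean in round $i+1$. Then $\theta$ is clean. It is accepted iff both of the following hold:
\begin{itemize}
\item $\varphi$ is accepted in round $i+1$, or $B^i_b$ was put at $0$;
\item $\varphi'$ is accepted in round $i+1$, or $B'^{\,i}_{b'}$ was put at $2$.
\end{itemize}
\end{lemma}
\begin{proof}
Point $e$ of round $i+1$ is point $e+2$ of round $i$ at depth $3$. So the traces of $\varphi,\varphi'$ in round $i$ avoid $-1,0,1,6$, and contain $2$ iff these terms are accepted. Within $[-3,6]$, the traces of the four displayed atoms consist of the points at which they were put with index $i$. Indeed, other indices of the same copy contribute only points of $[-1,3]+15l$ with $l\neq0$.

Thus $\tr{A^i\U\varphi}$ avoids $-1$ and $6$, and it contains $0$ iff $\varphi$ is accepted. Within $[-3,6]$, the trace of the left half of $\theta$ is therefore $\{0,1\}$ if the first condition holds, and $\{1\}$ otherwise. Similarly, $\tr{A'^{\,i}\U\varphi'}$ avoids $1$ and $6$, and it contains $2$ iff $\varphi'$ is accepted. Within $[-3,6]$, the trace of the right half is therefore $\{2,3\}$ if the second condition holds, and $\{3\}$ otherwise. Both claims follow.
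\end{proof}

\begin{lemma}\label{lem:force}
Let $j<m$. A compound $\tau_j$-term accepted in the three control blocks of length $j$ is regular. Conversely, a regular $\tau_j$-term is accepted in them if the rightmost leaves of $\varphi$ and $\varphi'$ are atoms $B'^{\,j+1}$ at depth $2$ of these subterms.
\end{lemma}
\begin{proof}
By (P2), in each control block the trace of a leaf contains at most one point of $[0,4]$, and never $4$. Induction on subterms now shows the following. Within $[0,4]$, a trace is empty or is an interval whose last point belongs to the rightmost leaf. Moreover, the successive points of this interval belong to leaves that occur in this order from left to right.

By pattern I, the rightmost leaf is some $B'^{\,j}$ at depth $2$. So the interval is $[0,3]$ for patterns II and III. Hence the term has leaves $A^j,Z,B^j,B'^{\,j}$ in this order, and leaves $B^j,A'^{\,j},Z,B'^{\,j}$ in this order, each at its assigned depth.

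There are at most four nodes at depth $2$, and the last one is $B'^{\,j}$. If $A^j$ and $A'^{\,j}$ had the same parent, this parent would have a leaf $B^j$ on each side, and there would be no room for $Z$. So the first three nodes at depth $2$ are the parent of $A^j$, a leaf $B^j$, and the parent of $A'^{\,j}$, necessarily in this order. The two leaves $Z$ then show that $A^j$ and $A'^{\,j}$ are left children with compound siblings. The term is regular.

For the converse, the traces of the two halves contain, respectively, $\emptyset$ and $\{0\}$ in pattern I, $\{0,1,2\}$ and $\{3\}$ in pattern II, and $\{0\}$ and $\{1,2,3\}$ in pattern III.
\end{proof}

\begin{lemma}\label{lem:Ucorrect}
$(\{P_1,P_2\},\{N\})$ is $\QU$-separable iff $\Phi$ is true.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ By Lemma~\ref{lem:nf}, some $0$-term holds at $0$ in $P_1$ and $P_2$. Because of $P_2$, it has the form $\eta\U K$. So the $1$-term $\eta$ holds at all positions of $P_1$ in $[1,o^*)$. If $\eta$ were a leaf, it would be $C$ by (P1), but $C$ fails at the first origin. Hence $\eta=\eta_1\U\eta_2$, and each position in $[2,o^*]$ satisfies $\eta_1$ or $\eta_2$. By (P1) and~\eqref{eq:leaf}, the only $2$-term true at position $2$ is $C$. So one of $\eta_1,\eta_2$ is $C$, and the other is a $\tau_0$-term $\theta$ true at all origins. This means that $\theta$ is accepted in every block. It is compound by the last part of (P2).

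We show by induction on $j<m$ that $\theta$ unfolds by~\eqref{eq:reg} into $2^j$ regular $\tau_j$-terms. Suppose all earlier rounds are regular. Then the $2^j$ subterms of round $j$ are compound, and hence clean in the control blocks of length $j$. Apply Lemma~\ref{lem:and} in these blocks for $i=j-1,\dots,0$. As $\theta$ is accepted, all $2^j$ subterms are accepted. They are regular by Lemma~\ref{lem:force}.

The subscripts $b,b'$ in $\theta$ now define a strategy for choosing the $q_i$. In a clause block, the $2^m$ subterms of round $m$ are clean and not accepted. By Lemma~\ref{lem:and}, $\theta$ is accepted in this block iff each play of the strategy satisfies the clause. Thus $\Phi$ is true.

$(\Leftarrow)$ Build $\theta$ by~\eqref{eq:reg} from a winning strategy, using $\bot\U(\bot\U B'^{\,m}_0)$ in round $m$. By Lemmas~\ref{lem:and} and~\ref{lem:force}, $\theta$ holds at all origins. So the $0$-term $(C\U\theta)\U K$ holds at $0$ in $P_1$ and $P_2$. It is false at $0$ in $N$ by Lemma~\ref{lem:nf}.
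\end{proof}

The words have polynomial length, so Theorem~\ref{thm:free}\,$(i)$ is proved.

\subsection{Simple queries}\label{sec:Us}

We restate the simulation criterion of~\cite[Theorem~6]{FKRSWZ} as a game. Its states are tuples $(x_1,\dots,x_k;n)$ of positions in $P_1,\dots,P_k$ and $N$, all initially $0$. Spoiler wins if some atom holds at every $x_i$ but not at $n$. Otherwise he picks $x_i'>x_i$ for all $i$, \emph{skipping} the positions in between. Let $\lambda$ be the set of atoms true at all skipped positions, or $\bot$ if nothing is skipped. Duplicator picks $n'>n$, skipping only positions that satisfy $\lambda$.

If Duplicator can play forever, induction on simple queries shows that every such query true at all $x_i$ is true at $n$. So there is no separator. If Spoiler has a finite winning strategy tree, it yields a separator: translate a win into the winning atom, and a move into $\lambda\U\bigwedge_l\varkappa_l$, where the $\varkappa_l$ translate the subtrees for Duplicator's replies. Duplicator \emph{escapes} when she reaches a position dominating some $x_i$. From then on she survives by copying the moves made in $P_i$.

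\paragraph{Counter programs.}
A \emph{program} has counters $r_1,\dots,r_k\in[0,V]$, initially $0$, and instructions $0,\dots,m$. Instruction $t$ consists of an index $i_t$, a set $S_t\subseteq[0,V)$ and a \emph{test} $R_t$, which is a union of boxes $V_1\times\dots\times V_k\subseteq[0,V]^k$. Some instructions are \emph{optional}. These are never the first, the last, or adjacent to each other. If $t$ is optional, we require that $S_t$ contains only even numbers and that $R_{t-1}$ forces $r_{i_t}$ to be even.

At instruction $t$, player $\exists$ increments $r_{i_t}$ zero or more times, each time from a value in $S_t$. He loses if the resulting vector is not in $R_t$. Otherwise he wins if $t=m$. If $t<m$, the play moves to $t+1$, except that player $\forall$ may move it to $t+2$ when $t+1$ is optional.

\begin{lemma}\label{lem:prog}
Deciding whether $\exists$ wins is \PS-hard. For $k=2$, it is \PT-hard under logspace reductions. For $k=2$ it is \ET-hard if $m,V$ are binary and the instructions, including membership in $S_t$ and $R_t$, are described by a circuit.
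\end{lemma}
\begin{proof}
For a quantified Boolean formula in CNF, take $V=1$ and one counter per variable. An existential variable gives an instruction with $S_t=\{0\}$ and a trivial test. A universal variable gives an instruction with $S_t=\emptyset$ testing that its counter is $0$, followed by an optional one with $S_t=\{0\}$ testing that it is $1$. The clauses give the final tests, with $S_t=\emptyset$.

For $k=2$, take an alternating machine with logarithmic or, respectively, polynomial space~\cite{CKS}. Number its configurations $0,\dots,Y-1$, with $0$ initial. We may assume that each has two successors, that halting ones are their own successors, and that all computations halt within $Y$ steps. Let $V=2Y(Y+1)$. Configuration $c$ at step $s$ is stored as $r_1=r_2=2(Ys+c)$. After an instruction testing $r_1=r_2=0$, each step $s<Y$ has three instructions.
\begin{enumerate}
\item An optional one may increment $r_2$ from even values, and tests that $r_2$ is odd.
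\item The next may increase $r_1$ freely. It tests that $r_2=2(Ys+c)+b$ and $r_1=2(Y(s+1)+c')$, where $b\in\{0,1\}$ and $c'$ is a successor of $c$, namely successor number $b$ if $c$ is universal.
\item The last may increase $r_2$ freely, and tests that $r_1$ and $r_2$ are equal and even.
\end{enumerate}
A final instruction tests acceptance. Each test is a union of at most $(V+1)^2$ singleton boxes.
\end{proof}

\paragraph{The reduction.}
We use one atom $A$ and $k+2$ positive words: the \emph{pointer} $P_p$, the \emph{driver} $P_d$, and $P_1,\dots,P_k$. A \emph{slot} assigns a set $I_i$ of integers to each positive word. Instruction $t$ contributes the following slots, in this order, where unmentioned sets are empty.
\begin{itemize}
\item[(a)] One slot with $I_{i_t}=\{t-v\mid\lfloor v/10\rfloor\in S_t\}$.
\item[(b)] If $t<m$, one slot with $I_d=\{2\}$ if $t+1$ is optional, and $I_d=\{1\}$ otherwise.
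\item[(c)] For each box $V_1\times\dots\times V_k$ of $R_t$, one slot with $I_p=\{t\}$ and $I_i=t-10V_i$ for $1\le i\le k$. It has $I_d=\{-1\}$ if $t<m$, and $I_d=\{0\}$ if $t=m$.
\end{itemize}
Let $W=m+10V+10$ and $M=4W$, and number the slots $1,\dots,\ell$. For slot $l$, the word $P_i$ has $A$ at $lM-\alpha$ for all $\alpha\in I_i$. The word $N$ has $A$ at all positions up to $T=(\ell+1)M$, except for the holes $M,2M,\dots,\ell M$.

In a state of the game, the \emph{lead} of $P_i$ is $u_i=n-x_i$. The \emph{current slot} is that of the first hole after $n$. While it belongs to instruction $t$, the \emph{value} of $P_i$, for $1\le i\le k$, is $t-u_i$. If the leads lie in $[-W,W]$, Spoiler wins at the hole of a slot iff $u_i\in I_i$ for all positive words.

\begin{lemma}\label{lem:Uscorrect}
If $\exists$ wins the program, Spoiler has a finite winning strategy whose plays end before $T$. Otherwise Duplicator can play forever.
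\end{lemma}
\begin{proof}
Suppose $\exists$ wins. Spoiler represents instruction $t$ with counters $\vec r$ by $u_p=t$, $u_d=0$ and values $10\vec r$. He skips nothing except as follows.

In slot (a), when $n$ is just before the hole, he skips $10g$ positions of $P_{i_t}$, where $g$ is the number of increments made by $\exists$. They all carry $A$, so Duplicator cannot skip, and the value grows by $10g$. If $t=m$, he then wins in a slot (c). If $t<m$, he skips the occurrence of $A$ in $P_d$ in slot (b). Duplicator may then skip no position, one position or, if $t+1$ is optional, two.

If she skips none, then $u_d=-1$ and she loses in a slot (c). If she skips one, the leads represent instruction $t+1$. If she skips two, they represent $t+2$, except that $u_d=1$. Spoiler restores $u_d=0$ by skipping the $A$ of $P_d$ in slot (b) of instruction $t+1$. At that moment $n$ is just before the hole, so Duplicator cannot skip.

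Now suppose $\forall$ wins. Duplicator escapes whenever she can. She has escaped if $u_d\in\{-2,3\}$, because these leads align no $A$ of $P_d$ with a hole. Her other moves will keep $u_d\le1$, so we may assume $-1\le u_d\le1$. If $\lambda=\emptyset$, she can reach $u_d=3$. She can also do so if $\lambda=\{A\}$ and the next hole is at least six steps away, as $P_d$ then skips at most one position.

So Spoiler can skip only occurrences of $A$, and only within five steps of the next hole. A word with lead $u$ can thus start skipping only at the occurrence given by some $\alpha\in I_i$ of the current slot with
\begin{equation}\label{eq:skip}
u\le\alpha\le u+4.
\end{equation}
If the skip ends at the occurrence given by $\alpha'$, the new lead is at least $\alpha'-5$. Together with $u_i\le m$, which her strategy maintains, this keeps all leads in $[-W,W]$.

Duplicator ensures that some instruction $t$ is entered with $u_p=t$, $u_d\in\{0,1\}$ and values $10\vec r$, where $\forall$ wins from $(t,\vec r)$. This holds for $t=0$. In slot (a) she does not skip. Let $r^*$ be the least number $\ge r_{i_t}$ outside $S_t$. By~\eqref{eq:skip} and the bound after it, the value of $P_{i_t}$ stays in $[10r_{i_t},10r^*+4]$. Hence, if the values after slot (a) are $10\vec r\,'$ for an integer vector $\vec r\,'$, then $\vec r\,'$ is a legal move of $\exists$. There are two cases.

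\emph{Case 1: the values after slot (a) are $10\vec r\,'$ with $\vec r\,'\in R_t$, and Spoiler skips in slot (b) while $u_d=0$.} Duplicator skips one or two positions, according to whether the winning strategy of $\forall$ moves to $t+1$ or to $t+2$. She then does not skip until the chosen instruction is entered. Meanwhile $u_p$ exceeds the number of the current instruction, so Spoiler can neither win nor skip in $P_p$.

All values are meanwhile $8$ or $9$ modulo $10$. By~\eqref{eq:skip}, they cannot change in slots (c). Nor can they change in slot (a) of a bypassed instruction: the relevant value is $10r-1$ with $r$ even, and $S_{t+1}$ has no odd numbers. The lead $u_d$ can only drop from $1$ to $0$, in a bypassed slot (b). So the chosen instruction is entered as required.

\emph{Case 2: otherwise.} Duplicator does not skip, and we claim that she survives the slots (c) of instruction $t$. In these slots a value can grow only by one at a time, and only from a residue in $[0,4]$ modulo $10$. It therefore never becomes a new multiple of $10$. This proves the claim if the values after slot (a) are not in $10R_t$. If they are in $10R_t$, then $t<m$ because $\forall$ wins, and $u_d\ge0$ after slot (b) because Case~1 does not apply. By~\eqref{eq:skip}, $u_d$ then cannot become $-1$ in the slots (c), which proves the claim.

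After these slots $u_p\le t$, whereas all later slots have $I_p\subseteq(t,m]$. No remaining $A$ of $P_p$ is aligned with a hole, so Duplicator has escaped.
\end{proof}

The reduction is computable in logarithmic space. Lemmas~\ref{lem:prog} and~\ref{lem:Uscorrect} give Theorem~\ref{thm:free}\,$(ii)$.

\section{QBE with $\Horn$-Ontologies}\label{sec:horn}

\begin{theorem}\label{thm:horn}
For combined complexity:

$(i)$ $\QBE(\Horn,\QU)$ is \ES-complete;

$(ii)$ $\QBE(\Horn,\QS)$ is \ET-complete;

$(iii)$ $\QBE(\Horn,\QP)$ is \ES-complete.

\noindent The lower bounds hold for one negative example, with two positive examples in $(i)$ and $(iii)$ and four in $(ii)$.
\end{theorem}

The upper bounds in $(ii)$ and $(iii)$ are in Proposition~\ref{prop:upper}. The lower bounds use the following standard device.

Call a word $w$ \emph{succinct} if it is $p$-periodic from $s$, for binary $s$ and $p$, and a given circuit computes $w(l)$ from $l<s+p$. For such a word and a constant $q$, a \emph{clock with step $q$} is the following polynomial-size set of Horn axioms over fresh atoms. Each counter bit and each gate has two atoms, one for each truth value. Axioms evaluate the gates of the given circuit and of a successor circuit that returns from $s+p-1$ to $s$. Further axioms, with heads prefixed by $\nxt^q$, pass on the next counter value. The clock is \emph{started} at $x$ by facts that encode the counter value $0$ at $x$. It then derives atoms only at positions $x+ql$. These atoms depend only on the counter value, and the \emph{output} atoms among them spell $w(l)$. The step is $1$ unless stated otherwise.

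With axioms from its outputs to other atoms, a clock \emph{writes} a succinct word into the canonical model of the instance that starts it. Each negative instance below has its own writing clock. The atoms of that clock occur in no positive word and can be ignored, since replacing them by $\bot$ preserves separation.

\subsection{Arbitrary queries}

\paragraph{Upper bound.}
The key point is that separability is easy once all words have become periodic.

\begin{lemma}\label{lem:periodic}
Let $N$ and the positive words be $L$-periodic from $s$, and let $X$ be a finite nonempty set of positions $\ge s$ of the positive words. Some $s$-term holds throughout $X$ iff there are $\delta\ge0$ and an atom $A\notin N(s+\delta)$ with the following property. For each $x\in X$ there is $y\ge x$ in the same word such that $A$ holds at $y+\delta$ and position $s$ of $N$ dominates no position in $[x,y)$.
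\end{lemma}
\begin{proof}
$(\Rightarrow)$ The rightmost leaf of the term is an atom $A$, at some depth $\delta$. Let $x=x_0<\dots<x_\delta$ be the witnesses along the rightmost branch, and put $y=x_\delta-\delta$. Each $z\in[x,y)$ satisfies $x_{l-1}<z+l<x_l$ for some $l$. So $z+l$ satisfies an $(s+l)$-term, and is not dominated by $s+l$. Hence $z$ is not dominated by $s$.

$(\Leftarrow)$ Start with $\psi=\nxt^\delta A$, which is false at $s$ in $N$ and true at all the positions $y$. Suppose $\psi$ holds at $z+1$, where $z\ge s$ is not dominated by $s$. Take $\chi$ true at $z$ and false at $s$ in $N$, and let $\psi'=\nxt^{L-1}(\chi\U\psi)$. By periodicity, $\psi'$ holds at $z$ and at all positions $\ge s$ of the positive words where $\psi$ holds. It is false at $s$ in $N$, because $\chi$ and $\psi$ are both false at $s+L$. Repeating this step gives a query true throughout $X$ and false at $s$ in $N$. Now apply Lemma~\ref{lem:nf}.
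\end{proof}

An inconsistent negative instance makes separation impossible, and inconsistent positive ones can be deleted. By Proposition~\ref{prop:can}, we can compute in exponential space numbers $s$ and $L$, of at most exponential magnitude, such that all canonical models are $L$-periodic from $s$, together with their first $s+L$ letters. For $L$ we take the product of the periods. Since $\QU$ is closed under $\land$, we treat each negative word $N$ separately.

Identify positions $x\ge s$ of the positive words modulo $L$. For $n\le s$ and a set $X$ of positions $\ge n$, we decide recursively whether some $n$-term holds throughout $X$. For $X=\emptyset$ the answer is yes. For $n=s$ we use Lemma~\ref{lem:periodic}, where $\delta<L$ and $y<x+L$ suffice. For $n<s$ we first try the leaves. We then try all pairs of sets $X_1,X_2$ of positions $\ge n+1$ such that each $x\in X$ has a later position in $X_2$ with all intermediate positions in $X_1$, and we recurse on $(X_1,n+1)$ and $(X_2,n+1)$.

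The recursion has depth $s$, and each call stores exponentially many bits. By Lemma~\ref{lem:nf}, the call with $n=0$ and the initial positions of the positive words decides separability. This proves membership in \ES.

\paragraph{Lower bound.}
The truth of formulas $\Phi$ as in Section~\ref{sec:U} is \ES-hard when they have exponential size and a circuit says which literals occur in which clauses. Indeed, \ES{} equals alternating exponential time~\cite{CKS}. We take the Cook--Levin formula of such a machine, quantify its choice bits in order, quantify its tableau variables existentially after them, and pad the prefix with dummy variables. For these formulas, the words $P_1$ and $N$ of Section~\ref{sec:U} are succinct. We have to generate them while preserving (P1) and (P2) for \emph{all} atoms.

We use a \emph{main clock} whose outputs at position $x$ are:
\begin{itemize}
\item $E_X$ iff $X\in P_1(x+11)$, for $X\in\Sigma\setminus\{C\}$;
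\item $E_1$ iff $C\in P_1(x+1)$, and $E_2$ iff $C\in P_1(x+2)$;
\item $\mathit{Go}$ iff $\beta\Lambda-\Lambda/2\le x<o+5j-4$ for some block $\beta$ with origin $o$ and length $j$.
\end{itemize}
A second clock, the \emph{timer}, has step $8$ and a counter that runs modulo $\Lambda/8$. When started at $0$, it outputs $\mathit{On}$ at the positions congruent to $\Lambda/2$ modulo $\Lambda$. With a fresh atom $F$, we add the axioms
\[
\mathit{On}\to F,\quad F\land\mathit{Go}\to\nxt F,\quad F\land E_X\to\nxt^{11}X,\quad C\land E_1\to\nxt C,\quad C\land E_2\to\nxt^2C.
\]

The first positive instance contains $C(0)$ and starts both clocks at $0$. Call its canonical model $P_1^*$. For block $\beta$, the atom $F$ holds on $[\beta\Lambda-\Lambda/2,\,o+5j-4]$, and then not again before $\beta\Lambda+\Lambda/2$. This interval contains $[o-11,o+5j-4]$, so $P_1^*$ agrees with $P_1$ on $\Sigma$. The second positive instance is $P_2=\{K(1)\}$, which is its own canonical model.

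The negative instance starts the timer at each of the times $0,\dots,7$. Its own clock writes $N$ on $[0,T]$, all atoms of the main clock at all times, and all atoms of $P_1^*$ at all times after $T$. Call the canonical model $N^*$. No axiom derives an atom earlier than its premises, and $T<\Lambda/2$. Hence $F$ is false in $N^*$ on $[0,T]$, and $N^*$ agrees with $N$ on $\Sigma$ there.

Properties (P1) and (P2) compare a time $n$ with a position $n+\beta\Lambda-g$, where $g\in[0,7]$. In (P1) we have $\beta=g=0$, and in (P2) we have $g=4-e$. For $n>T$ there is nothing to check. Let $n\le T$. Then $F$ is false at the compared position of $P_1^*$, since this position is below $\Lambda/2$ in (P1) and lies in $[o+5j-3,\beta\Lambda+T]$ in (P2). The atoms of the main clock are all in $N^*(n)$. The timer atoms at the compared position are supplied to $N^*(n)$ by the copy started at $g$.

So (P1) and (P2) hold for $P_1^*$ and $N^*$. Lemmas~\ref{lem:and}--\ref{lem:Ucorrect} use only these two properties, the word $P_2$, the restriction of $P_1$ to $\Sigma$, and the listed holes. They therefore hold for the canonical models, which proves Theorem~\ref{thm:horn}\,$(i)$.

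\subsection{Simple queries}

Take a two-counter program described by a circuit, as in Lemma~\ref{lem:prog}. Insert empty slots so that each instruction has $(V+1)^2+2$ slots, one being reserved for each possible singleton box. Empty slots do not affect Lemma~\ref{lem:Uscorrect}, and they make the four positive words and the word $N$ of Section~\ref{sec:Us} succinct.

For each positive word $P_i$, take a separate clock whose output $E_i$ marks the occurrences of $A$ in $P_i$. With fresh atoms $J_i$ and $C_i$, add the axioms
\[
J_i\to\Box C_i,\qquad E_i\land\Box C_i\to A.
\]
The positive instance for $P_i$ contains $J_i(0)$ and starts its clock at $0$. Its canonical model agrees with $P_i$ on $A$, and no other atom occurs in two different positive models.

The clock of the negative instance writes $A$ as in $N$ before $T$, and everywhere from $T$ on. It writes all atoms of the four clocks at all times, and each $C_i$ at all times except $T$. Since $\Box C_i$ is false before $T$, the holes of $A$ are preserved.

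If $\exists$ wins, the strategy of Spoiler from Lemma~\ref{lem:Uscorrect} still wins. Its plays end before $T$, and additional atoms can only restrict Duplicator. If $\forall$ wins, Duplicator follows her old strategy until it would take her to a position $\ge T$. These moves remain legal, because all auxiliary atoms that Spoiler can skip hold at all times before $T$. She then moves to $T$ instead, and afterwards advances one step at a time. The only atom that can be common to the four positive positions is $A$, which holds from $T$ on. So she plays forever, and Theorem~\ref{thm:horn}\,$(ii)$ follows.

\subsection{Path queries}

\paragraph{Planning.}
A \emph{planning instance} has Boolean variables $0,\dots,m-1$, an initial assignment in which variable $0$ is false, and actions $0,\dots,\ell-1$. An action does exactly one of four things to each variable: it \emph{tests}, \emph{sets}, \emph{clears} or \emph{keeps} it. It is applicable if all variables it tests are true. It then makes the set variables true and the cleared ones false. We require every action either to keep variable $0$, or to be \emph{final}, which means that it sets variable $0$ and tests or sets each other variable. A \emph{plan} is a sequence of successively applicable actions that ends with its first final action.

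\begin{lemma}\label{lem:plan}
Plan existence is \ES-hard for instances with binary $m,\ell$ whose actions and initial assignment are described by circuits.
\end{lemma}
\begin{proof}
Take a deterministic machine with exponential space. We use a register for each tape cell, a head register holding a state and a position, and a buffer holding a state, a position and a symbol. A register has one variable for each possible value. Writing to it sets one of them and clears the others.

There are also variables $f_0,f_1,f_2$, with indices modulo $3$, of which only $f_0$ is initially true. An action of phase $i$ tests $f_i$, sets $f_{i+1}$ and clears $f_{i+2}$. In addition, actions of phase $0$ test the head and the scanned cell and write their values to the buffer. Actions of phase $1$ test the buffer and write the new cell content and head value. The action of phase $2$ does nothing else.

After phase $i$, only phases $i$ and $i+1$ are enabled, and repeating phase $i$ changes nothing. So the actions simulate the machine. A final action tests an accepting value of the head and sets all other variables.
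\end{proof}

\paragraph{The reduction.}
It is convenient to renumber positions so that $P_1$ begins at $-1$, $P_2$ at $-2$ and $N$ at $-7$. Both positive words have an atom $S$ at $0$. Each atom in the table below occurs in the indicated words at all nonnegative positions with the given residue modulo $20$. A hole of an atom has \emph{offset} $e$ if it lies at this residue plus $e$, modulo $20$.
\[
\begin{array}{l|cccccc}
\text{atom}&K&B&B'&G&H&A\\\hline
\text{words}&P_1,P_2&P_1&P_1&P_2&P_2&P_2\\
\text{residue}&2&4&6&8&10&12\\
\text{offsets of holes}&-1,9&1,2,11&0,10&0,1,2&10&\text{some of }0,1,2,10
\end{array}
\]
For the first five atoms, the holes in $N$ are exactly the positions with the listed offsets. The holes of $A$ encode the actions. For each $a\in\mathbb N$, put $y_a=12+20ma$. Then $A$ has a hole at $y_a+10$ and, for each variable $v$, holes at $y_a+20v+e$, where $e$ ranges over
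\[
\{0\},\qquad\{0,1\},\qquad\{2\},\qquad\{0,2\}
\]
if action $a\bmod\ell$ tests, sets, clears or keeps $v$, respectively. It has no other holes. For an assignment $\sigma$, let $\sigma(v)=0$ if $v$ is true and $\sigma(v)=1$ if $v$ is false. In $N$, the atom $S$ holds exactly at $10$ and at the positions $20v+\sigma_0(v)$, where $\sigma_0$ is the initial assignment.

The ontology consists of a clock that writes the succinct word $N$, and the axioms
\[
X\to\nxt^{20}X\quad(X\in\{K,B,B',G,H\}),\qquad G\land\nxt^2H\to\nxt^4A.
\]
The positive words are the canonical models of their restrictions to positions below $20$, and they need no auxiliary atoms. The word $N$ satisfies the displayed axioms; for the last one, every offset of a hole of $A$ is an offset of a hole of $G$ or $H$. So $N$ is the canonical model of the instance that starts the clock, up to the atoms of the clock.

Take a query~\eqref{eq:path} true in both positive words, and fix its witnesses in them. They form a sequence of \emph{moves} of a pair $(x_1,x_2)$, as in the game. Strengthening the query if necessary, we may assume that $\lambda_i$ is the label $\lambda$ of the $i$-th move and that $\rho_i$ is the set of atoms common to the two positions reached. Conversely, every sequence of moves defines such a query.

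The \emph{tokens} after $i$ moves are the positions of $N$ at which a match of the first $i$ steps of the query can end. The query separates iff no token is left at the end. A token $n$ has \emph{leads} $u=n-x_1$ and $u'=n-x_2=u-c$, where $c=x_2-x_1$.

Suppose one word skips a single occurrence of $X$, with $\lambda=\{X\}$, and let a token have lead $e$ over that word. Let $e^*\ge e$ be least such that $X$ has a hole $e^*$ positions after the skipped one. Then the token can \emph{advance} by any amount $g\in[0,e^*-e]$. Its lead over a word that skips changes by $g-1$, and its lead over a word that does not skip changes by $g$.

If $u\equiv3$ or $4\pmod{10}$, then no periodic atom of $P_1$ is aligned with a hole. The same holds for $P_2$ if $u'\equiv11\pmod{20}$. A token that gets such a lead \emph{escapes}: unless $(x_1,x_2)=(0,0)$, where $S$ is required, it survives the current move and all later ones by copying that word.

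\begin{lemma}\label{lem:path}
If there is a plan, then $(\{P_1,P_2\},\{N\})$ is $\QP$-separable. If it is separated by a path query of depth $d$, then there is a plan of length at most $d$.
\end{lemma}
\begin{proof}
Suppose there is a plan. First move to $(0,0)$, which gives the step $\Diamond S$. We maintain that $c=0$ and that every token has $u=10$ or $u\in[20v,20v+\sigma(v)]$ for some $v$, where $\sigma$ is the current assignment. Moves without skipping do not change leads, so we can wait for any position we need.

To apply an action, skip a position $y_a$ of $P_2$ that encodes it. Now $c=1$, and every token has $u=10$, or $u\in[20v,20v+1]$ with $v$ now true, or $u\in[20v,20v+2]$ with $v$ now false. Next skip a $B$ in $P_1$. Then $c=0$, and the leads are as required for the new assignment, apart from possible leads $9$ and $20v-1$. These tokens are removed by moving on to the next $K$.

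After the final action all variables are true, so only leads $10$ and $20v$ remain. Skip a position encoding the final action once more. Every token is blocked by a hole and keeps its lead $u$. Then skip a $B'$ in $P_1$. Every token is again blocked and gets lead $9$ or $20v-1$. The next $K$ removes them all.

Conversely, suppose there is no plan of length at most $d$, and consider $d$ moves. We show that a token survives. If the first move has $\lambda=\emptyset$ and does not lead to $(0,0)$, a token escapes with $u=3$. If it has $\lambda\ne\emptyset$, then $x_2=-1$ and $x_1\in\{0,1\}$, and the token $-6$ escapes. So assume that it leads to $(0,0)$.

We claim that, until a token escapes, $c\in\{0,1\}$ and the following tokens exist, for an assignment $\sigma$ reached by at most one non-final action per move:
\begin{itemize}
\item a \emph{guard} with $u=10$;
\item for each false variable $v$, a token with $u=20v+1+c$;
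\item for each true variable $v$, a token with $u\in[20v,20v+c]$.
\end{itemize}
Variable $0$ is false, so its token has $u=1+c$ and $u'=1$.

A move without skipping preserves the claim. The only atom it can require is $K$, and none of these tokens has a lead $u$ congruent to $-1$ or $9$ modulo $20$. A move with $\lambda=\emptyset$ lets a token escape. Atoms occupy only even positions, so in any other move each word skips at most one position and $\lambda=\{X\}$ for an atom $X$. The skipping word lands on an empty position, so no atom is required at the target. We distinguish four cases.
\begin{itemize}
\item $X\in\{K,B',H\}$. There is no hole with offset in $[1,8]$, so the token of variable $0$ escapes with $u=3$. This includes the only case in which both words skip.
\item $X=G$. There is no hole with offset in $[3,19]$, so the guard escapes with $u=13$.
\item $X=B$. The guard advances by one. If $c=0$, it escapes with $u'=11$. If $c=1$, it keeps $u=10$. The tokens of true variables can then get $u=20v$, and those of false variables $u=20v+1$. The claim holds with $c=0$.
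\item $X=A$. If the skipped position is not one of the $y_a$, the guard escapes with $u=13$. Suppose it is $y_a$. If the encoded action tests a false variable $v$, the token of $v$ is already past the hole at $y_a+20v$ and escapes with $u=20v+3$. Otherwise the action is applicable. It is not final, as there is no plan of length at most $d$, so it keeps variable $0$. The token of variable $0$ can therefore advance by one, and if $c=1$ it escapes with $u=3$. If $c=0$, the guard stays, and the token of each variable advances up to its next hole. The claim holds for the new assignment, with $c=1$.
\end{itemize}
So the query holds in $N$ and does not separate.
\end{proof}

Lemmas~\ref{lem:plan} and~\ref{lem:path} prove Theorem~\ref{thm:horn}\,$(iii)$. They also determine how long path separators can be.

\begin{corollary}
For each $n$, there are a Horn ontology, two positive examples and one negative example, of total size polynomial in $n$, that are $\QP$-separable but not by a query of depth below $2^{2^n}$. Conversely, every $\QP$-separable input of size $n$ with a Horn ontology has a separator of depth $2^{2^{\mathrm{poly}(n)}}$.
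\end{corollary}
\begin{proof}
For the first claim, apply the reduction to a machine that runs through all values of a $2^n$-bit counter before accepting. For the second, record after each step of a separator the witnesses in the positive words and the token sets in the negative words, all modulo the periods. There are $2^{2^{\mathrm{poly}(n)}}$ possible records, and the steps between two equal records can be deleted.
\end{proof}

\section{Conclusions}

We have given matching bounds for query-by-example with simple, path and arbitrary until-queries in the cases left open in~\cite{FKRSWZ} for the empty ontology and for Horn ontologies. Bounding the number of positive examples makes simple queries tractable without an ontology, but it does not help for arbitrary ones. Under Horn ontologies, path queries and arbitrary queries have the same complexity, while the intermediate class of simple queries is only \ET-complete.

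Our \PT- and \ET-hardness proofs for simple queries use four positive examples, and we do not know whether two or three suffice. We have also not addressed binary timestamps, or tight bounds under ontologies that are not Horn.

\begin{thebibliography}{99}
\small
\bibitem{AKKRWZ} A.~Artale, R.~Kontchakov, A.~Kovtunova, V.~Ryzhikov, F.~Wolter, M.~Zakharyaschev. First-order rewritability of ontology-mediated queries in linear temporal logic. \emph{Artif. Intell.} 299, 2021.
\bibitem{BN} B.~Bordais, D.~Neider. A framework for computing upper bounds in passive learning settings. arXiv:2504.03517, 2025.
\bibitem{BNR} B.~Bordais, D.~Neider, R.~Roy. The complexity of learning LTL, CTL and ATL formulas. \emph{STACS}, 2025.
\bibitem{Bylander} T.~Bylander. The computational complexity of propositional STRIPS planning. \emph{Artif. Intell.} 69, 1994.
\bibitem{CDFL} B.~ten Cate, V.~Dalmau, M.~Funk, C.~Lutz. Extremal fitting problems for conjunctive queries. \emph{PODS}, 2023.
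\bibitem{CKS} A.~Chandra, D.~Kozen, L.~Stockmeyer. Alternation. \emph{J. ACM} 28, 1981.
\bibitem{FKRSWZ} M.~Fortin, B.~Konev, V.~Ryzhikov, Y.~Savateev, F.~Wolter, M.~Zakharyaschev. Reverse engineering of temporal queries mediated by LTL ontologies. \emph{IJCAI}, 2023. Full version: arXiv:2305.01248.
\bibitem{HKV} D.~Harel, O.~Kupferman, M.~Vardi. On the complexity of verifying concurrent transition systems. \emph{Inf. Comput.} 173, 2002.
\bibitem{JRWZ} J.~C.~Jung, V.~Ryzhikov, F.~Wolter, M.~Zakharyaschev. Extremal separation problems for temporal instance queries. \emph{IJCAI}, 2024.
\bibitem{MFL} C.~Mascle, N.~Fijalkow, G.~Lagarde. Learning temporal formulas from examples is hard. arXiv:2312.16336.
\bibitem{PY} C.~Papadimitriou, M.~Yannakakis. A note on succinct representations of graphs. \emph{Inf. Control} 71, 1986.
\bibitem{RSZ} V.~Ryzhikov, Y.~Savateev, M.~Zakharyaschev. Deciding FO-rewritability of ontology-mediated queries in linear temporal logic. \emph{TIME}, 2021.
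\bibitem{RWZ} V.~Ryzhikov, F.~Wolter, M.~Zakharyaschev. The space of fitting queries for temporal data examples. arXiv:2612.18254, 2026.
\bibitem{SM} L.~Stockmeyer, A.~Meyer. Word problems requiring exponential time. \emph{STOC}, 1973.
\end{thebibliography}

\end{document}
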